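\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dist}{\mathsf{d}}
\allowdisplaybreaks

\title[Sharp coupling rates for fractional queues]{Sharp Coupling Rates for the Fractional Poisson Process and the Restless Multiclass Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Poisson process, inverse stable subordinator, strong approximation, Mittag-Leffler queues, multiclass queue}
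\subjclass[2020]{Primary 60F17, 60K25. Secondary 60F15, 60G51, 60K05}

\begin{document}

\begin{abstract}
The fractional Poisson process $N$ of index $\alpha\in(0,1)$ is a Poisson process run by an independent inverse $\alpha$-stable subordinator $Y_\alpha$, which is also its scaling limit. In this representation $N(t)-Y_\alpha(t)$ has order $t^{\alpha/2}$. We construct another coupling of the two processes, in which $N(t)-Y_\alpha(t)$ has an exponential moment bounded uniformly in $t$. The largest error on $[0,T]$ is then almost surely $O(\log T)$, and no coupling achieves $o(\log T)$.

We apply this to the scaling limits of Georgiou, Scalas and Vysotsky for the restless multiclass queue. Suppose that arrivals and departures have the same index $\alpha\in(0,1)$ and time is scaled by $u$. In the Wasserstein distance for the uniform norm on $[0,1]$, each aggregated queue length converges at the exact rate $u^{-\alpha}\log u$, while any two of them converge jointly at the exact rate $u^{-\alpha/2}$.

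For arrivals thinned into $K$ classes, a change of coupling removes one of the $K$ Brownian motions in the functional central limit theorem, and cannot remove the other $K-1$. We end with an example involving clocks that are not stable.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and preliminaries}

A scaling limit replaces a queue by a simpler process, and its usefulness depends on the error of this replacement. For light-tailed queues the standard tool for measuring the error is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, which couples a random walk and a Brownian motion so that they differ by $O(\log n)$ over $n$ steps. For non-Gaussian steps the logarithm cannot be improved, by the work of B\'artfai \cite{Bartfai} and of Erd\H{o}s and R\'enyi \cite{ER}.

When the times between events have infinite mean, the limits are built from inverse stable subordinators. A basic model of this type is the restless Mittag-Leffler queue \cite{BGS,AC}, whose arrivals and potential departures are two independent fractional Poisson processes (FPPs). Georgiou, Scalas and Vysotsky \cite{GSV} added $K$ priority classes to it. They proved a functional law of large numbers for the class arrivals and scaling limits for the queue lengths. Their main tool is the representation \cite{MNV} of an FPP of index $\alpha$ as a Poisson process run by an independent inverse stable subordinator $Y_\alpha$. The clock $Y_\alpha$ is also the limit in the law of large numbers. Their functional central limit theorem (FCLT) shows that the arrivals differ from this clock by time-changed Brownian motions, of order $t^{\alpha/2}$ at time $t$.

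Since the limit is random, the FCLT describes one particular coupling of the arrivals with their limit. This leaves open how close the two laws are. For $\alpha=1$ the limit is deterministic, so the error $t^{1/2}$ is unavoidable. We determine what happens for $\alpha<1$.

Let us describe the closest earlier work. The scaling limits in \cite{BGS,AC} are statements of weak convergence. Gorenflo and Mainardi \cite{GM} compare the FPP with the renewal process that has stable inter-event times, and identify their common limit. Fisher and Talet \cite{FT1,FT2} couple any renewal process in an $\alpha$-stable domain of attraction with $Y_\alpha$. For the FPP their error is $o(t^\alpha)$ in a logarithmically averaged sense. Couplings of sums or L\'evy processes with stable processes, at polynomial rates, are given in \cite{BDDP,GKM}; these concern the processes themselves and not their inverses. For $\alpha=1/2$, the process $Y_\alpha$ is a multiple of the running maximum of a Brownian motion, so \cite{KMT} gives a logarithmic approximation of some special renewal processes, such as the ladder times of a simple random walk. We are not aware of an earlier logarithmic bound for the FPP, or of a coupling whose error at time $t$ is tight in $t$.

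\subsection{Contributions and summary of results}
Everywhere in this article the indices of the FPPs lie in $(0,1)$.

The main result is a coupling of the FPP with $Y_\alpha$ in which the error at time $t$ has an exponential moment bounded uniformly in $t$. Thus the error of order $t^{\alpha/2}$ can be reduced to order one. On $[0,T]$ the error is $O(\log T)$, and we prove a matching lower bound for every coupling.

Second, we show where this improvement stops. With $K$ classes, exactly one of the $K$ Brownian motions in the FCLT of \cite{GSV} can be removed. The other $K-1$ come from the assignment of classes and are present in every coupling.

Third, we transfer both conclusions to the queue. Each aggregated queue length can be coupled with a reflected difference of inverse stable subordinators with error $O(\log T)$ on $[0,T]$, and no better. When the two indices equal $\alpha$, the exact rate in the scaling limit is $u^{-\alpha}\log u$ for one aggregated queue length and $u^{-\alpha/2}$ for two of them jointly. These rates refer to the Wasserstein distance for the uniform norm.

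To construct the coupling, we join the two laws by a curve of laws and bound a velocity field along it. This way of estimating transport distances is well known \cite{BB,OV,AGS}. Our dyadic averaging is inspired by \cite{KMT}, and Chatterjee \cite{Chatterjee} earlier derived strong approximations from an integration by parts identity. The logarithmic lower bound follows the idea of \cite{Bartfai,ER}. The new step is to produce the required change of a L\'evy measure by moving small pieces of jumps, with a speed that has exponential tails uniformly in the size of the piece.

{\bf Structure of the article:} Sections \ref{subsec:fpp} and \ref{subsec:model} fix the notation. The results are stated in Section \ref{sec:results}, and proved in Section \ref{sec:arrivals} for the arrivals and in Section \ref{sec:queue} for the queue. Section \ref{sec:example} treats some other clocks. Appendix \ref{app} states the results that we quote.

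\subsection{Fractional Poisson process and time change}\label{subsec:fpp}
For a non-decreasing, unbounded c\`adl\`ag function $f\colon[0,\infty)\to[0,\infty)$, put
\[
f^{-1}(t)=\inf\{v\ge0: f(v)>t\},\qquad t\in\R .
\]
Let $L_\alpha$ be the subordinator with $\E e^{-sL_\alpha(v)}=e^{-vs^\alpha}$, and let $Y_\alpha=L_\alpha^{-1}$. The process $Y_\alpha$ is continuous, and $Y_\alpha(u\,\cdot)\stackrel d=u^\alpha Y_\alpha$ for $u>0$. By the strong Markov property of $L_\alpha$ at $Y_\alpha(t)$,
\begin{equation}\label{eq:increment}
\P\{Y_\alpha(t+h)-Y_\alpha(t)>y\}\le\P\{L_\alpha(y)\le h\}\le\P\{Y_\alpha(h)\ge y\}.
\end{equation}

The process $N^{\alpha,\lambda}\sim{\rm FPP}(\alpha,\lambda)$ counts the events in $(0,t]$ of a renewal process whose inter-event times have Laplace transform $1/(1+(s/\lambda)^\alpha)$. These times have tail $E_\alpha(-\lambda^\alpha t^\alpha)$, where $E_\alpha(z)=\sum_{k\ge0}z^k/\Gamma(1+\alpha k)$. If $\Pi$ is a rate one Poisson process independent of $Y_\alpha$, then by \cite{MNV},
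\begin{equation}\label{eq:timechange}
N^{\alpha,\lambda}\stackrel d=\Pi(\lambda^\alpha Y_\alpha(\cdot)).
\end{equation}
We will use the standard formulas (see \cite[Section 1]{GSV})
\begin{equation}\label{eq:mgf}
\E e^{zY_\alpha(t)}=E_\alpha(zt^\alpha),\qquad
\E e^{zN^{\alpha,\lambda}(t)}=E_\alpha\big((e^z-1)\lambda^\alpha t^\alpha\big),\qquad z\in\R .
\end{equation}
In particular, $\E N^{\alpha,\lambda}(t)=\lambda^\alpha\E Y_\alpha(t)=\lambda^\alpha t^\alpha/\Gamma(1+\alpha)$.

\subsection{The multiclass queueing model}\label{subsec:model}
We work with the model of \cite{GSV}. The arrival process is $N^{\alpha,\lambda}$. Customers receive i.i.d.\ classes from $\{1,\dots,K\}$ according to a probability vector $\bp=(p_1,\dots,p_K)$ with positive entries, independently of the arrival times. Let $\bN=(N^{(1)},\dots,N^{(K)})$ be the vector of class counts, and write
\[
N_{\le i}=N^{(1)}+\dots+N^{(i)},\qquad P_i=p_1+\dots+p_i .
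\]
An independent process $D^{\beta,\mu}\sim{\rm FPP}(\beta,\mu)$ removes, at each of its events, a customer with the smallest class label present, if there is one. The system starts empty. The aggregated queue length of the classes $1,\dots,i$ is
\[
Q_{\le i}=\Phi(N_{\le i}-D^{\beta,\mu}),\qquad\text{where}\quad \Phi(f)(t)=f(t)-\inf_{0\le s\le t}f(s).
\]
We compare it with
\[
Z_{\le i}=\Phi\big(\lambda^\alpha P_iY_\alpha-\mu^\beta\widetilde Y_\beta\big),
\]
where $\widetilde Y_\beta$ is an inverse $\beta$-stable subordinator independent of $Y_\alpha$.

A \emph{coupling} of two processes is any realisation of their laws on one probability space. We call \eqref{eq:timechange}, and its multiclass version in Theorem \ref{thm:GSV}(1), the \emph{time-change coupling}. For $\R^m$-valued c\`adl\`ag processes $\xi$ and $\xi'$, let
\[
\dist(\xi,\xi')=\inf\ \E\sup_{0\le t\le1}|\xi(t)-\xi'(t)|,
\]
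where the infimum is over all couplings. The notation $f\asymp g$ means that $f/g$ is bounded away from $0$ and $\infty$.

\section{Results}\label{sec:results}

In all statements $\alpha,\beta\in(0,1)$ and $\lambda,\mu>0$. We begin with the arrivals and then turn to the queue.

\subsection{The FPP and the thinned FPP}

\begin{theorem}[A coupling with tight error]\label{thm:main}
There are constants $c,C>0$, depending only on $\alpha$, and a coupling of $N^{\alpha,\lambda}$ and $Y_\alpha$ such that
\begin{equation}\label{eq:tight}
\sup_{t\ge0}\ \E\exp\big(c\,|N^{\alpha,\lambda}(t)-\lambda^\alpha Y_\alpha(t)|\big)\le C
\end{equation}
and, for all $T,x\ge0$,
\begin{equation}\label{eq:KMT}
\P\Big\{\sup_{t\le T}|N^{\alpha,\lambda}(t)-\lambda^\alpha Y_\alpha(t)|>C\log(2+\lambda T)+x\Big\}\le Ce^{-cx}.
\end{equation}
In particular, $N^{\alpha,\lambda}(t)=\lambda^\alpha Y_\alpha(t)+O(\log t)$ a.s.\ as $t\to\infty$.
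\end{theorem}

\begin{remark}
In view of \eqref{eq:timechange}, the clock plus its Poisson noise is, up to a tight error, another copy of the clock. This fails for $\alpha=1$. The coupling is obtained by an existence argument, and we do not claim that it is non-anticipating.
\end{remark}

Neither the exponential tail in \eqref{eq:tight} nor the logarithm in \eqref{eq:KMT} can be improved, apart from the constants.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c>0$, depending only on $\alpha$, such that every coupling of $N^{\alpha,\lambda}$ and $Y_\alpha$ satisfies
\[
\varliminf_{T\to\infty}\frac1{\log T}\sup_{t\le T}|N^{\alpha,\lambda}(t)-\lambda^\alpha Y_\alpha(t)|\ge c\quad\text{a.s.}
\]
Moreover, in every coupling, $\E\exp\big(3|N^{\alpha,\lambda}(t)-\lambda^\alpha Y_\alpha(t)|\big)\to\infty$ as $t\to\infty$.
\end{theorem}

For several classes we measure the error in the norm $\|x\|_\bp^2=\sum_ix_i^2/p_i$.

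\begin{theorem}[The fluctuations that cannot be removed]\label{thm:classes}
Every coupling of $\bN$ and $Y_\alpha$ satisfies
\begin{equation}\label{eq:chi}
\E\|\bN(t)-\lambda^\alpha\bp Y_\alpha(t)\|_\bp^2\ge(K-1)\frac{\lambda^\alpha t^\alpha}{\Gamma(1+\alpha)},\qquad t\ge0 .
\end{equation}
There is a coupling in which the difference of the two sides is bounded in $t$. In this coupling, as $u\to\infty$,
\begin{equation}\label{eq:newFCLT}
\frac{\bN(u\,\cdot)-\lambda^\alpha\bp Y_\alpha(u\,\cdot)}{u^{\alpha/2}}\stackrel d\longrightarrow
\Big(B_i(p_i\lambda^\alpha Y_\alpha)-p_i\sum_{j=1}^KB_j(p_j\lambda^\alpha Y_\alpha)\Big)_{i\le K}
\end{equation}
in $(D([0,\infty),\R^K),J_1)$, where $B_1,\dots,B_K$ are standard Brownian motions, independent of each other and of $Y_\alpha$.
\end{theorem}

\begin{remark}
In the time-change coupling, the left side of \eqref{eq:chi} equals the right side with $K$ in place of $K-1$. The limit in \eqref{eq:newFCLT} is the projection, along $\bp$, of the limit in \cite{GSV} onto the hyperplane $\sum_ix_i=0$.
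\end{remark}

\begin{corollary}[Rate in the law of large numbers]\label{cor:LLN}
As $u\to\infty$,
\[
\dist\big(u^{-\alpha}\bN(u\,\cdot),\lambda^\alpha\bp Y_\alpha\big)\asymp
\begin{cases}u^{-\alpha}\log u,&K=1,\\ u^{-\alpha/2},&K\ge2.\end{cases}
\]
\end{corollary}

\subsection{The multiclass queue: Strong approximation and exact rates}
The first theorem does not require $\alpha=\beta$.

\begin{theorem}[Strong approximation of queue lengths]\label{thm:queue}
Fix $i\le K$. There are $c,C>0$, depending on the parameters of the model, for which the following hold.
\begin{enumerate}
\item There is a coupling of $Q_{\le i}$ and $Z_{\le i}$ such that for all $T,x\ge0$,
\[
\P\Big\{\sup_{t\le T}|Q_{\le i}(t)-Z_{\le i}(t)|>C\log(2+T)+x\Big\}\le Ce^{-cx}.
\]
\item In every coupling of $Q_{\le i}$ and $Z_{\le i}$,
\[
\varliminf_{T\to\infty}\frac1{\log T}\sup_{t\le T}|Q_{\le i}(t)-Z_{\le i}(t)|\ge c\quad\text{a.s.}
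\]
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{GSV} it is proposed to study $Q_{\le i}(u\,\cdot)-Z_{\le i}(u\,\cdot)$ on the scale $u^{\max\{\alpha,\beta\}/2}$, in the time-change coupling. In the coupling above, the limit on that scale is zero. A non-trivial limit therefore reflects the choice of coupling, and does not measure the distance between the laws of $Q_{\le i}$ and $Z_{\le i}$.
\end{remark}

The coupling in Theorem \ref{thm:queue} depends on $i$. The last result shows that this is necessary.

\begin{theorem}[Rates in the critical scaling limit]\label{thm:rates}
Let $\alpha=\beta$. For every $i\le K$, as $u\to\infty$,
\begin{equation}\label{eq:rateone}
\dist\big(u^{-\alpha}Q_{\le i}(u\,\cdot),Z_{\le i}\big)\asymp u^{-\alpha}\log u .
\end{equation}
For all $1\le i<j\le K$, as $u\to\infty$,
\begin{equation}\label{eq:ratetwo}
\dist\big(u^{-\alpha}(Q_{\le i},Q_{\le j})(u\,\cdot),(Z_{\le i},Z_{\le j})\big)\asymp u^{-\alpha/2}.
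\end{equation}
\end{theorem}

\section{Proofs for the arrival process}\label{sec:arrivals}

By scaling, it suffices to prove Theorems \ref{thm:main} and \ref{thm:lower} for $\lambda=1$. We write $N=N^{\alpha,1}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line.

The plan for Theorem \ref{thm:main} is as follows. In Section \ref{subsec:interp} we join the two processes by a family of inverse subordinators, and write the derivative along this family as a mixture of fourth differences. In Section \ref{subsec:move} we realise each fourth difference by moving jumps. The inverse of a subordinator at time $t$ is the location of the jump that covers $t$, so only the speed of this one jump matters. This is why the different jump sizes do not add up to a logarithm in Section \ref{subsec:velocity}.

\subsection{An interpolation}\label{subsec:interp}
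Let $G$ be the gamma subordinator, with Laplace exponent $\log(1+s)$, independent of $L_\alpha$. For $\theta>0$, the process $S_\theta(v)=L_\alpha(\theta G(v/\theta))$ is a strictly increasing subordinator with exponent
\[
\phi_\theta(s)=\theta^{-1}\log(1+\theta s^\alpha).
\]
Let $X_\theta=S_\theta^{-1}$, and abbreviate $S=S_1$ and $X=X_1$. The process $S$ is the Mittag-Leffler L\'evy process of \cite{Pillai}. Its increments over unit intervals are distributed as the inter-event times of $N$, so we may take
\begin{equation}\label{eq:NX}
N(t)=\#\{k\ge1:S(k)\le t\},\qquad\text{and then}\quad 0\le X(t)-N(t)\le1 .
\end{equation}
Comparing Laplace exponents gives $S_\theta\stackrel d=\theta^{1/\alpha}S(\cdot/\theta)$, hence
\begin{equation}\label{eq:scaling}
X_\theta\stackrel d=\theta X(\theta^{-1/\alpha}\,\cdot).
\end{equation}
Also, $X_\theta(t)=\theta G^{-1}(Y_\alpha(t)/\theta)\to Y_\alpha(t)$ a.s.\ as $\theta\to0$, by the law of large numbers for $G$. Put $X_0=Y_\alpha$. Since $X$ has continuous paths, the finite-dimensional distributions of $X_\theta$ are weakly continuous in $\theta\ge0$.

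The function $\phi_\theta$ is a complete Bernstein function, and its Stieltjes representation \cite[Chapter 6]{SSV} is
\[
\phi_\theta(s)=\int_0^\infty\frac s{s+q}\,a_\theta(q)\frac{dq}q,\qquad
a_\theta(q)=\frac{A(\theta q^\alpha)}\theta,\quad A(y)=\frac1\pi\arg(1+ye^{i\pi\alpha}).
\]
Thus $S_\theta$ has no drift and has L\'evy density $\int_0^\infty a_\theta(q)e^{-qx}dq$. Write $a=a_1$. We have $A(0)=0$, $A(\infty)=\alpha$ and $A'(y)=\pi^{-1}\sin(\pi\alpha)|1+ye^{i\pi\alpha}|^{-2}$. Therefore
\begin{equation}\label{eq:a}
a\text{ is increasing},\qquad a(q)\asymp\min\{1,q^\alpha\}\quad\text{on }(0,\infty).
\end{equation}
Differentiating in $\theta$ at $\theta=1$ gives
\begin{equation}\label{eq:chidef}
\chi(s):=\log(1+s^\alpha)-\frac{s^\alpha}{1+s^\alpha}=\int_0^\infty\frac s{s+q}\,\sigma(q)\frac{dq}q,
\end{equation}
where $\sigma(q)=-\partial_\theta a_\theta(q)|_{\theta=1}=A(q^\alpha)-q^\alpha A'(q^\alpha)$. The function $\sigma$ is bounded, and the Taylor expansion of $A$ shows that
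\begin{equation}\label{eq:sigma}
\sigma(q)=\frac{\sin(2\pi\alpha)}{2\pi}\,q^{2\alpha}+O(q^{3\alpha}),\qquad q\to0 .
\end{equation}

We first raise the order of the kernel in \eqref{eq:chidef} from one to four.

\begin{lemma}\label{lem:four}
There is a function $b$ with $|b(q)|\le Ca(q)^2$ for all $q>0$ such that
\[
\chi(s)=\int_0^\infty\Big(\frac s{s+q}\Big)^4b(q)\frac{dq}q,\qquad s>0 .
\]
\end{lemma}

\begin{proof}
Put $b(q)=3\int_0^1(1-z)^2\sigma(q/z)\,dz$. The representation follows from \eqref{eq:chidef} by Fubini's theorem, the substitution $q=zr$, and the identity
\[
3\int_0^1\frac{(1-z)^2}{(1+yz)^4}\,dz=\frac1{1+y},\qquad y=r/s .
\]
Since $b$ is bounded, it remains to show that $b(q)=O(q^{2\alpha})$ as $q\to0$. As $|\sigma(r)|\le Cr^{2\alpha}$ and $2\alpha<2$,
\[
b(q)=3q\int_q^\infty\Big(1-\frac qr\Big)^2\frac{\sigma(r)}{r^2}\,dr=3q\int_q^\infty\frac{\sigma(r)}{r^2}\,dr+O(q^{2\alpha}).
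\]
If $\alpha<1/2$, the last integral is $O(q^{2\alpha-1})$. If $\alpha=1/2$, it is bounded, because the leading term in \eqref{eq:sigma} vanishes. If $\alpha>1/2$, then $\int_0^\infty\sigma(r)r^{-2}dr=\lim_{s\to0}\chi(s)/s=0$, so the integral equals $-\int_0^q\sigma(r)r^{-2}dr=O(q^{2\alpha-1})$.
\end{proof}

By a \emph{test functional} we mean a map of the form
\[
F(f)=\Psi(f^{-1}(\bt)),\qquad f^{-1}(\bt)=(f^{-1}(t_1),\dots,f^{-1}(t_n)),
\]
where $t_1,\dots,t_n\ge1$ and $\Psi\in C_c^\infty(\R^n)$. Choose $R$ so that $\Psi$ is supported in $(-R,R)^n$. Then $F(f)$ depends only on the restriction of $f$ to $[0,R]$.

Let $f^{v,x}=f+x\one_{[v,\infty)}$ be the path with a jump of size $x$ added at the location $v$. Directly from the definition of the inverse,
\begin{equation}\label{eq:clamp}
(f^{v,x})^{-1}(t)=\min\big\{f^{-1}(t),\max\{v,f^{-1}(t-x)\}\big\}.
\end{equation}
For a bounded measurable functional $H$, define
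\[
\Delta^q_vH(f)=\int_0^\infty qe^{-qx}\big(H(f^{v,x})-H(f)\big)\,dx .
\]
These operators commute, and $\Delta_v^qF=0$ for $v>R$.

\begin{lemma}\label{lem:derivative}
For every test functional $F$, the function $\theta\mapsto\E F(S_\theta)$ is continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:derivative}
\frac d{d\theta}\E F(S_\theta)\Big|_{\theta=1}=\int_0^\infty b(q)\int_0^\infty\E\big[(\Delta_v^q)^4F(S)\big]\,dv\,\frac{dq}q .
\end{equation}
\end{lemma}

\begin{proof}
In this proof $\theta$ ranges over a compact subset of $(0,\infty)$, and $C$ may depend on this set and on $F$. For $M\in[1,\infty]$, let $S_\theta^M$ be the driftless subordinator with L\'evy density $\int_0^Ma_\theta(q)e^{-qx}dq$. For $M<\infty$ it is a compound Poisson process. Expand $\E F(S^M_\theta)$ according to the number of jumps in $[0,R]$ and differentiate term by term. This is allowed because $|\partial_\theta a_\theta(q)|\le C\min\{1,q^{2\alpha}\}\le Ca_\theta(q)$. It gives the usual perturbation formula (cf.\ \cite[Chapter 19]{LP})
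\begin{equation}\label{eq:russo}
\frac d{d\theta}\E F(S^M_\theta)=\int_0^M\partial_\theta a_\theta(q)\int_0^R\E\big[\Delta_v^qF(S^M_\theta)\big]\,dv\,\frac{dq}q .
\end{equation}

By \eqref{eq:clamp}, adding a jump of size $x$ changes $f^{-1}(t)$ by at most $f^{-1}(t)-f^{-1}(t-x)$. Hence Lemma \ref{lem:renewal} gives, uniformly in $v$ and $M\in[1,\infty]$,
\begin{equation}\label{eq:smalljump}
\E\big|F((S_\theta^M)^{v,x})-F(S^M_\theta)\big|\le C\min\{1,x\}.
\end{equation}
So the inner integral in \eqref{eq:russo} is at most $C\min\{1,1/q\}$ in absolute value. We may realise the processes so that $S_\theta^M\uparrow S_\theta$ as $M\to\infty$, and then their inverses decrease to $X_\theta$. By \eqref{eq:clamp} and dominated convergence, the integrated form of \eqref{eq:russo} holds for $M=\infty$. For $M=\infty$ the right side of \eqref{eq:russo} is continuous in $\theta$, by \eqref{eq:scaling}, \eqref{eq:clamp} and the same bound. This proves continuous differentiability.

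Let $h(x)=\int_0^R\E[F(S^{v,x})-F(S)]\,dv$, so that $|h(x)|\le C\min\{1,x\}$ by \eqref{eq:smalljump}. Let $g_{k,q}$ be the gamma law with shape $k$ and rate $q$. The left and right sides of \eqref{eq:derivative} are the integrals of $h$ against, respectively,
\[
-\int_0^\infty\sigma(q)\,g_{1,q}\,\frac{dq}q\qquad\text{and}\qquad
\int_0^\infty b(q)\sum_{k=1}^4(-1)^k\binom4k g_{k,q}\,\frac{dq}q .
\]
Each of these is a difference of two L\'evy measures of subordinators. By \eqref{eq:chidef} and Lemma \ref{lem:four}, both integrate $e^{-sx}-1$ to $\chi(s)$. They coincide because a Laplace exponent determines its L\'evy measure.
\end{proof}

\subsection{Moving the jumps}\label{subsec:move}
Fix $q>0$ and write $\Delta_v=\Delta_v^q$. For a test functional $F$ and $w>0$, put
\begin{equation}\label{eq:Fw}
F_{q,w}(f)=\int_0^\infty qe^{-qx}\sum_{k=1}^n\partial_k\Psi\big((f^{w,x})^{-1}(\bt)\big)\one\{f(w)\le t_k<f(w)+x\}\,dx .
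\end{equation}
This functional is bounded, and vanishes for $w>R$. By \eqref{eq:clamp}, the map $w\mapsto(f^{w,x})^{-1}(t)$ is Lipschitz, with derivative $\one\{f(w)\le t<f(w)+x\}$ almost everywhere. Therefore moving an added jump from $v'$ to $v$ has the effect
\begin{equation}\label{eq:move}
(\Delta_v-\Delta_{v'})F=\int_0^\infty\big(\one\{w<v\}-\one\{w<v'\}\big)F_{q,w}\,dw .
\end{equation}

The next lemma expresses the fourth difference through such moves. It is the main step of the proof.

\begin{lemma}\label{lem:scale}
Let $\ell_q=8/a(q/2)$. On some probability space there are independent subordinators $S'$ and $S''$, each with exponent $\phi_1/2$, and a measurable process $\{W_q(w)\}_{w>0}$ with the following properties.
\begin{enumerate}
\item $S'$ is independent of $(S'',W_q)$.
\item $\E\exp(c_0|W_q(w)|/\ell_q)\le C_0$ for all $w$, where $c_0,C_0>0$ are absolute constants.
\item With $S=S'+S''$, every test functional $F$ satisfies
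\[
\int_0^\infty\E\big[\Delta_v^4F(S)\big]\,dv=\int_0^\infty\E\big[W_q(w)F_{q,w}(S)\big]\,dw .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell_q$. For $j\ge0$, let $\mathcal D_j$ be the family of intervals $(k2^j\ell,(k+1)2^j\ell]$, $k\ge0$. The members of $\mathcal D_0$ are called cells. For $I\in\mathcal D_j$, let $\hat I$ be the member of $\mathcal D_{j+1}$ that contains $I$.

\emph{Step 1: Four reservoirs.} Consider the Cox process on $(0,\infty)$ directed by the random measure $dG(v/\ell)$, for a new gamma subordinator $G$. Call its points, counted with multiplicity, \emph{pieces}. Give the pieces independent exponential sizes of rate $q$, and let $J(v)$ be the total size of the pieces in $(0,v]$. The number of these pieces has generating function
\[
(2-z)^{-v/\ell}=\exp\Big(\frac v\ell\sum_{k\ge1}\frac{z^k-1}{k2^k}\Big).
\]
So $J$ is a compound Poisson process in which jumps made of $k$ pieces occur at rate $(k2^k\ell)^{-1}$ and have law $g_{k,q}$. Its L\'evy density is
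\[
\frac{e^{-qx/2}-e^{-qx}}{\ell x}=\frac1\ell\int_{q/2}^qe^{-rx}dr\le\frac18\int_0^\infty a(r)e^{-rx}dr,
\]
where we used that $a$ is increasing. We can therefore write $S=S'+S''$ with
\[
S''=J^1+J^2+J^3+J^4+S''',
\]
where $J^1,\dots,J^4$ are copies of $J$, $S'''$ is a subordinator, and the six processes $S',J^1,\dots,J^4,S'''$ are independent. The $r$-th \emph{reservoir} consists of $J^r$ and the auxiliary variables attached to it here and in Step 2. The process $W_q$ will be a function of the four reservoirs, which gives (1).

\emph{Step 2: A reservoir absorbs a piece at the price of a sign.} In a cell $I$, the total mass of the directing measure is a standard exponential variable, independent of the normalised measure. Hence the number $\kappa_I^r$ of pieces of $J^r$ in $I$ satisfies $\P\{\kappa^r_I=k\}=2^{-k-1}$, $k\ge0$. Moreover, we may take the locations and sizes of these pieces to be the first $\kappa_I^r$ terms of an infinite sequence independent of $\kappa_I^r$. The locations in this sequence are drawn from the normalised measure, and the sizes are independent exponentials. Different cells are independent.

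Let $\zeta^r_I\in I$ be the location of the first unused term, and put $\varepsilon^r_I=2\cdot\one\{\kappa_I^r\ge1\}-1$. The $\varepsilon_I^r$ are independent symmetric signs. Adding an exponential piece at $\zeta_I^r$ amounts to replacing $\kappa_I^r$ by $\kappa_I^r+1$. The law of $\kappa_I^r+1$ has density $2\cdot\one\{k\ge1\}$ with respect to that of $\kappa_I^r$. Consequently,
\begin{equation}\label{eq:absorb}
\E\big[\Delta_{\zeta_I^r}H(S)\big]=\E\big[\varepsilon_I^rH(S)\big]
\end{equation}
for every bounded functional $H$, which may also depend on the other three reservoirs.

For $I\in\mathcal D_j$ with $j\ge1$, let $\zeta^r_I=\zeta^r_{I'}$, where $I'$ is a uniformly chosen cell of $I$. All these choices are independent of each other and of everything else. Let $\varepsilon_I^r$ be the average of the $2^j$ signs of the $r$-th reservoir in $I$. Then \eqref{eq:absorb} holds for such $I$ as well.

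\emph{Step 3: Spreading the four pieces.} Define
\[
\Sigma_{-1}=\int_0^\infty\E\big[\Delta_v^4F(S)\big]dv,\qquad
\Sigma_j=2^j\ell\sum_{I\in\mathcal D_j}\E\big[\Delta_{\zeta^1_I}\Delta_{\zeta^2_I}\Delta_{\zeta^3_I}\Delta_{\zeta^4_I}F(S)\big],\quad j\ge0 .
\]
The variable under the last expectation vanishes unless all four locations are at most $R$. So the sums are finite, and $\Sigma_j=O(2^j2^{-4j})\to0$ as $j\to\infty$. Thus
\begin{equation}\label{eq:telescope}
\Sigma_{-1}=\sum_{j\ge-1}(\Sigma_j-\Sigma_{j+1}).
\end{equation}

Let $j\ge0$. For $I\in\mathcal D_j$ we have
\[
\prod_{r=1}^4\Delta_{\zeta_I^r}-\prod_{r=1}^4\Delta_{\zeta^r_{\hat I}}
=\sum_{r=1}^4\Big(\prod_{m<r}\Delta_{\zeta^m_{\hat I}}\Big)\Big(\prod_{m>r}\Delta_{\zeta_I^m}\Big)\big(\Delta_{\zeta_I^r}-\Delta_{\zeta^r_{\hat I}}\big).
\]
In the $r$-th term, apply \eqref{eq:move} to the last factor and then \eqref{eq:absorb} to each of the other three. Every member of $\mathcal D_{j+1}$ equals $\hat I$ for exactly two intervals $I$, so we obtain
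\begin{equation}\label{eq:level}
\Sigma_j-\Sigma_{j+1}=\int_0^\infty\E\big[W^{(j)}(w)F_{q,w}(S)\big]\,dw,
\end{equation}
where
\[
W^{(j)}(w)=2^j\ell\sum_{I\in\mathcal D_j}\sum_{r=1}^4\big(\one\{w<\zeta^r_I\}-\one\{w<\zeta^r_{\hat I}\}\big)\prod_{m<r}\varepsilon^m_{\hat I}\prod_{m>r}\varepsilon^m_I .
\]
Only the two intervals $I$ with $w\in\hat I$ contribute. Let $M_j(w)$ be the largest of the eight numbers $|\varepsilon_I^r|$ for these two intervals. Since $\varepsilon^r_{\hat I}$ is the average of two of the $\varepsilon_I^r$,
\begin{equation}\label{eq:Wj}
|W^{(j)}(w)|\le8\ell\,2^jM_j(w)^3 .
\end{equation}

Now let $j=-1$. The same telescoping, followed by \eqref{eq:move} and \eqref{eq:absorb}, gives
\[
\Sigma_{-1}-\Sigma_0=\int_0^\infty\sum_{I\in\mathcal D_0}\sum_{r=1}^4\int_I\E\big[\eta(v)\,\Delta_v^{4-r}F_{q,w}(S)\big]\,dv\,dw,
\]
where $\eta(v)=(\one\{w<v\}-\one\{w<\zeta_I^r\})\prod_{m<r}\varepsilon_I^m$. For $v\in I$, this weight is at most $1$ in absolute value and vanishes unless $w\in I$. Expand $\Delta_v^{4-r}$ by the binomial formula into terms that add $k$ pieces at $v$, with $0\le k\le4-r$. The term with $k=0$ multiplies $F_{q,w}(S)$ by $\pm\int_I\eta(v)dv$. If $k\ge1$, then $r\le3$, so $\eta$ does not involve the fourth reservoir. The Mecke formula (Theorem \ref{thm:mecke}) for the jumps of $J^4$ made of $k$ pieces then gives
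\[
\int_I\int_0^\infty\E\big[\eta(v)F_{q,w}(S^{v,x})\big]\,g_{k,q}(dx)\,dv=k2^k\ell\,\E\Big[F_{q,w}(S)\sum_v\eta(v)\Big],
\]
where the sum is over the locations in $I$ of these jumps. Hence \eqref{eq:level} also holds for $j=-1$, with a weight that does not depend on $F$ and satisfies
\begin{equation}\label{eq:Wminus}
|W^{(-1)}(w)|\le C\ell\,(1+\nu(w)).
\end{equation}
Here $C$ is absolute, and $\nu(w)$ is the number of jumps of $J^4$ in the cell containing $w$. It is a Poisson variable of mean $\log2$.

\emph{Step 4: Exponential tails.} Let $z\ge1$. By Hoeffding's inequality,
\[
\P\{2^jM_j(w)^2>z+2j\}\le16e^{-z/2-j}.
\]
Also $M_j(w)\le1$. Thus, outside an event of probability at most $32e^{-z/2}$,
\[
\sum_{j\ge0}2^jM_j(w)^3\le\sum_{2^j\le z}2^j+\sum_{2^j>z}(z+2j)^{3/2}2^{-j/2}\le Cz,
\]
with an absolute constant $C$. By \eqref{eq:Wj} and \eqref{eq:Wminus}, the variable $\ell^{-1}\sum_{j\ge-1}|W^{(j)}(w)|$ has an exponential moment bounded by an absolute constant. Put $W_q=\sum_{j\ge-1}W^{(j)}$. Then (2) holds. Since $F_{q,w}$ is bounded and vanishes for $w>R$, we may sum \eqref{eq:level} over $j$, and \eqref{eq:telescope} gives (3).
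\end{proof}

\subsection{The velocity field and the coupling}\label{subsec:velocity}

\begin{proposition}\label{prop:velocity}
There is a measurable process $\{V(t)\}_{t\ge1}$, defined jointly with $X$, such that $\sup_{t\ge1}\E e^{c|V(t)|}\le C$ and
\begin{equation}\label{eq:velocity}
\frac d{d\theta}\E\Psi(X_\theta(\bt))\Big|_{\theta=1}=\sum_{k=1}^n\E\big[V(t_k)\,\partial_k\Psi(X(\bt))\big]
\end{equation}
for all $n\ge1$, $t_1,\dots,t_n\ge1$ and $\Psi\in C^\infty_c(\R^n)$.
\end{proposition}

\begin{proof}
Put
\[
\omega(q,w,f)=\frac{b(q)}{a(q)}\,\E\big[W_q(w)\mid S=f\big].
\]
The laws in Lemma \ref{lem:scale} depend measurably on $q$, so $\omega$ has a jointly measurable version. By Lemma \ref{lem:four} and \eqref{eq:a},
\begin{equation}\label{eq:balance}
|b(q)|\,\ell_q/a(q)\le C\qquad\text{for all }q>0 .
\end{equation}

Now construct $S$ from a Poisson process of points $(w,q,x)\in(0,\infty)^3$ with intensity $a(q)e^{-qx}\,dw\,dq\,dx$, each point giving a jump of size $x$ at $w$. For each $t$, at most one point satisfies $S(w-)\le t<S(w)$. Define
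\[
V(t)=\omega\big(q,w,S-x\one_{[w,\infty)}\big)
\]
for this point, and $V(t)=0$ if there is none.

Let $e_q(z)=e^{-qz}\one\{z\ge0\}$. By the Mecke formula,
\begin{equation}\label{eq:palm}
\E e^{c|V(t)|}\le1+\int_0^\infty a(q)\int_0^\infty\E\big[e^{c|\omega(q,w,S)|}e_q(t-S(w))\big]\,dw\,\frac{dq}q .
\end{equation}
We estimate the inner expectation on the probability space of Lemma \ref{lem:scale}. Put
\[
H=\E\big[e_q(t-S(w))\mid S'',W_q\big],\qquad m_q(w)=\sup_{z\in\R}\E\, e_q(z-S'(w)).
\]
Then $0\le H\le m_q(w)$ by Lemma \ref{lem:scale}(1). For small $c$, the conditional Jensen inequality, \eqref{eq:balance}, and the Cauchy--Schwarz inequality give
\begin{align*}
\E\big[e^{c|\omega(q,w,S)|}e_q(t-S(w))\big]
&\le\E\big[e^{c_0|W_q(w)|/(2\ell_q)}H\big]\\
&\le\big(C_0\,m_q(w)\,\E\, e_q(t-S(w))\big)^{1/2}.
\end{align*}

We bound the integrals of the last two factors. The variable $S'(w)$ is distributed as $G(w/2)^{1/\alpha}L_\alpha(1)$, and $L_\alpha(1)$ has a bounded density. So for $w\ge4/\alpha$, the density of $S'(w)$ is at most
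\[
C\,\E\, G(w/2)^{-1/\alpha}=C\,\frac{\Gamma(w/2-1/\alpha)}{\Gamma(w/2)}\le Cw^{-1/\alpha}.
\]
Hence $m_q(w)\le Cq^{-1}w^{-1/\alpha}$ for such $w$, and $m_q\le1$ always. Because $\alpha<1$,
\[
\int_0^\infty m_q(w)\,dw\le C(1+q^{-\alpha})\le C/a(q).
\]
Next, let $U(t)=\E X(t)$. By Lemma \ref{lem:renewal}, for $t\ge1$,
\[
\int_0^\infty\E\, e_q(t-S(w))\,dw=\int_0^\infty qe^{-qx}\big(U(t)-U(t-x)\big)dx\le Ct^\alpha\min\Big\{1,\frac1{qt}\Big\}.
\]
Apply the Cauchy--Schwarz inequality to the $w$-integral in \eqref{eq:palm}, and use $a(q)\le Cq^\alpha$. This gives
\[
\E e^{c|V(t)|}\le1+C\int_0^\infty\min\big\{(qt)^\alpha,(qt)^{\alpha-1}\big\}^{1/2}\,\frac{dq}q .
\]
The last integral does not depend on $t$, and it is finite because $0<\alpha<1$.

In particular $V(t)$ is integrable, so the Mecke formula applies to the right side of \eqref{eq:velocity}. By \eqref{eq:Fw}, that side equals
\[
\int_0^\infty b(q)\int_0^\infty\E\big[W_q(w)F_{q,w}(S)\big]\,dw\,\frac{dq}q .
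\]
By Lemma \ref{lem:scale}(3) and Lemma \ref{lem:derivative}, this is the left side of \eqref{eq:velocity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n$, let $\bt=(1,2,\dots,n)$, and let $\rho_\theta$ be the law of $X_\theta(\bt)$ for $\theta\in[0,1]$. By \eqref{eq:scaling}, $X_{\theta\theta'}(\bt)\stackrel d=\theta X_{\theta'}(\theta^{-1/\alpha}\bt)$. Differentiate in $\theta'$ at $1$, using Proposition \ref{prop:velocity} for the function $\Psi(\theta\,\cdot)$ and the times $\theta^{-1/\alpha}k\ge1$. A factor $\theta$ cancels from both sides, and we get
\[
\frac d{d\theta}\int\Psi\,d\rho_\theta=\int\sum_{k=1}^nv_{\theta,k}\,\partial_k\Psi\,d\rho_\theta,\qquad0<\theta<1,
\]
where $v_{\theta,k}(y)$ is a jointly measurable version of
\[
\E\big[V(\theta^{-1/\alpha}k)\bigm|\theta X(\theta^{-1/\alpha}\bt)=y\big].
\]
By Jensen's inequality, $\int e^{c|v_{\theta,k}|}d\rho_\theta\le C$.

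Theorem \ref{thm:AGS} now provides a random absolutely continuous curve $\gamma$ in $\R^n$ such that $\gamma(\theta)$ has law $\rho_\theta$ and $\gamma_k'(\theta)=v_{\theta,k}(\gamma(\theta))$. Then $(\gamma(1),\gamma(0))$ is a coupling of $X(\bt)$ and $Y_\alpha(\bt)$. By Jensen's inequality again,
\[
\E e^{c|\gamma_k(1)-\gamma_k(0)|}\le\int_0^1\!\!\int e^{c|v_{\theta,k}|}\,d\rho_\theta\,d\theta\le C,\qquad k\le n .
\]
The constants do not depend on $n$.

Using regular conditional distributions, extend each of these couplings to a coupling of the sequences $\{X(k)\}_{k\ge1}$ and $\{Y_\alpha(k)\}_{k\ge1}$. The couplings of two fixed laws on $\R^{\mathbb N}$ form a weakly compact set. By Fatou's lemma, any limit point as $n\to\infty$ satisfies
\[
\sup_{k\ge1}\E e^{c|X(k)-Y_\alpha(k)|}\le C .
\]
Extend it in the same way to a coupling of the processes $S$ and $Y_\alpha$, and define $N$ by \eqref{eq:NX}.

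By monotonicity, for every integer $k\ge0$,
\begin{multline*}
\sup_{k\le t\le k+1}|N(t)-Y_\alpha(t)|\le1+|X(k)-Y_\alpha(k)|\\
+|X(k+1)-Y_\alpha(k+1)|+\big(Y_\alpha(k+1)-Y_\alpha(k)\big),
\end{multline*}
where $X(0)=Y_\alpha(0)=0$. By \eqref{eq:increment} and \eqref{eq:mgf}, the last increment has exponential moments bounded uniformly in $k$. After decreasing $c$, H\"older's inequality gives
\[
\sup_{k\ge0}\ \E\exp\Big(c\sup_{k\le t\le k+1}|N(t)-Y_\alpha(t)|\Big)\le C .
\]
This implies \eqref{eq:tight}. Markov's inequality and a union bound over $k\le T$ give \eqref{eq:KMT}. The almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{Lower bounds and the thinned process}
The logarithmic lower bound holds because $N$ has short bursts that $Y_\alpha$ cannot follow.

\begin{lemma}\label{lem:burst}
There are $\delta,\eta>0$, depending only on $\alpha$, with the following property. Put $n_k=\lceil\delta k\rceil$ and $h_k=\eta n_k$. There are random times $t_k^*$, determined by $N$, such that the events
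\begin{align*}
\mathcal A_k&=\big\{2^{k/4}\le t^*_k\le2^k-h_k,\ \ N(t_k^*+h_k)-N(t^*_k)\ge n_k\big\},\\
\mathcal B_k&=\big\{Y_\alpha(t+h_k)-Y_\alpha(t)\le n_k/2\ \text{ for all }t\in[0,2^k]\big\}
\end{align*}
satisfy $\sum_k\big(\P(\mathcal A_k^c)+\P(\mathcal B_k^c)\big)<\infty$.
\end{lemma}

\begin{proof}
Let $\tau_1<\tau_2<\dots$ be the event times of $N$, and put
\[
\kappa_1=\eta^{-\alpha}/2-2,\qquad\kappa_2=-\log\P\{\tau_1\le\eta\}.
\]
As $\eta\to0$ we have $\kappa_2\sim\alpha\log(1/\eta)$. So we can fix $\eta$ such that $\kappa_1\ge8\kappa_2/\alpha$. Let $\delta=\alpha\log2/(4\kappa_2)$. Write $T=2^k$, $n=n_k$ and $h=h_k$. Then
\[
e^{-\kappa_1n}\le T^{-2},\qquad e^{-\kappa_2n}\ge e^{-\kappa_2}T^{-\alpha/4}.
\]

Every interval $[t,t+h]$ with $t\in[0,T]$ lies in one of the intervals $[jh,(j+2)h]$, $0\le j\le T/h$. By \eqref{eq:increment} and Markov's inequality for $e^{-L_\alpha(n/2)/\eta}$,
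\[
\P(\mathcal B_k^c)\le(1+T/h)\,\P\{L_\alpha(n/2)\le2\eta n\}\le(1+T/h)e^{-\kappa_1n}.
\]
This is summable in $k$.

Let $m=\lfloor T^{\alpha/2}\rfloor$. From the $m$ inter-event times between $\tau_m$ and $\tau_{2m}$, form $\lfloor m/n\rfloor$ disjoint groups of $n$ consecutive times. Let $t_k^*$ be the event time that starts the first group whose members are all at most $\eta$, and put $t_k^*=0$ if there is no such group. The latter has probability at most $\exp(-\lfloor m/n\rfloor e^{-\kappa_2n})$, which is summable. Otherwise $\tau_m\le t_k^*\le\tau_{2m}$ and $N(t_k^*+h)-N(t_k^*)\ge n$. Finally,
\begin{gather*}
\P\{\tau_m<T^{1/4}\}\le\frac{\E N(T^{1/4})}m\le CT^{-\alpha/4},\\
\P\{\tau_{2m}>T/2\}\le\frac{1-\E e^{-2\tau_{2m}/T}}{1-e^{-1}}\le CmT^{-\alpha}\le CT^{-\alpha/2}.
\end{gather*}
Both bounds are summable, and $h\le T/2$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
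In any coupling, on $\mathcal A_k\cap\mathcal B_k$ the difference $N-Y_\alpha$ increases by at least $n_k/2$ between $t_k^*$ and $t_k^*+h_k$. Hence
\begin{equation}\label{eq:burstbound}
\sup_{t\le2^k}|N(t)-Y_\alpha(t)|\ge\delta k/4\qquad\text{on }\mathcal A_k\cap\mathcal B_k .
\end{equation}
The first claim follows from the Borel--Cantelli lemma and monotonicity in $T$.

For the second claim, the Cauchy--Schwarz inequality, \eqref{eq:mgf} and $e^{3/2}-1>3$ give
\[
\E e^{3(N(t)-Y_\alpha(t))}\ge\frac{\big(\E e^{3N(t)/2}\big)^2}{\E e^{3Y_\alpha(t)}}\ge E_\alpha(3t^\alpha)\to\infty.\qedhere
\]
\end{proof}

We now return to general $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:classes}]
Write
\begin{equation}\label{eq:orth}
\bN-\lambda^\alpha\bp Y_\alpha=(\bN-\bp N^{\alpha,\lambda})+\bp\,(N^{\alpha,\lambda}-\lambda^\alpha Y_\alpha).
\end{equation}
The coordinates of the first term add up to zero, so the two terms are orthogonal in the scalar product of $\|\cdot\|_\bp$. Given $N^{\alpha,\lambda}(t)$, each $N^{(i)}(t)$ is binomial. Therefore, in every coupling,
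\[
\E\|\bN(t)-\lambda^\alpha\bp Y_\alpha(t)\|_\bp^2=(K-1)\,\E N^{\alpha,\lambda}(t)+\E\big(N^{\alpha,\lambda}(t)-\lambda^\alpha Y_\alpha(t)\big)^2 .
\]
This proves \eqref{eq:chi}.

Now take the coupling of Theorem \ref{thm:main} and assign the classes independently. The last expectation is bounded by \eqref{eq:tight}. By \eqref{eq:KMT}, the second term in \eqref{eq:orth} tends to zero in probability, locally uniformly, under the scaling in \eqref{eq:newFCLT}. The law of the first term does not depend on the coupling. In the time-change coupling, it is the image of $\bN-\lambda^\alpha\bp Y_\alpha$ under the linear map $x\mapsto x-\bp\sum_jx_j$. So \eqref{eq:newFCLT} follows from Theorem \ref{thm:GSV}(2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LLN}]
Let $K=1$. By self-similarity of $Y_\alpha$, the upper bound follows by integrating \eqref{eq:KMT}. The lower bound follows from \eqref{eq:burstbound} with $2^k\le\lambda u<2^{k+1}$, because $\P(\mathcal A_k\cap\mathcal B_k)\to1$ uniformly over all couplings.

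Let $K\ge2$. For $\kappa>0$, Doob's inequality applied conditionally on $Y_\alpha$ gives
\begin{equation}\label{eq:doob}
\E\sup_{t\le1}\big|u^{-\alpha}\Pi(\kappa u^\alpha Y_\alpha(t))-\kappa Y_\alpha(t)\big|^2\le4\kappa u^{-\alpha}\,\E Y_\alpha(1).
\end{equation}
So the time-change coupling gives the upper bound. For the lower bound, the Lipschitz functional $x\mapsto|x_1(1)-p_1\sum_jx_j(1)|$ vanishes on $\lambda^\alpha\bp Y_\alpha$. By \eqref{eq:newFCLT}, its value at $u^{-\alpha}\bN(u\,\cdot)$, multiplied by $u^{\alpha/2}$, converges in law to a variable that is a.s.\ positive, since $0<p_1<1$. Fatou's lemma completes the proof.
\end{proof}

\section{Proofs for the queueing system}\label{sec:queue}

In this section the constants may depend on all parameters of the model.

\subsection{One aggregated queue length}

\begin{proof}[Proof of Theorem \ref{thm:queue}]
By Theorem \ref{thm:GSV}(1), $N_{\le i}\sim{\rm FPP}(\alpha,\lambda P_i^{1/\alpha})$. Apply Theorem \ref{thm:main} to $N_{\le i}$ and, independently, to $D^{\beta,\mu}$. The map $\Phi$ is $2$-Lipschitz for the uniform norm on every $[0,T]$, so the first claim follows from \eqref{eq:KMT}.

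For the second claim, rescale time so that $\lambda^\alpha P_i=1$, and apply Lemma \ref{lem:burst} to $N_{\le i}$. The time $t_k^*$ and the event $\mathcal A_k$ are independent of $D^{\beta,\mu}$, and $\E D^{\beta,\mu}(t)$ is proportional to $t^\beta$. Hence
\[
\P\big(\mathcal A_k\cap\{D^{\beta,\mu}(t_k^*+h_k)>D^{\beta,\mu}(t_k^*)\}\big)\le Ch_k2^{-(1-\beta)k/4},
\]
which is summable. So, outside an event of summable probability,
\begin{equation}\label{eq:Qburst}
Q_{\le i}(t+h_k)-Q_{\le i}(t)\ge n_k\quad\text{for some }t\in[0,2^k-h_k].
\end{equation}

On the other hand, with $f=Y_\alpha-\mu^\beta\widetilde Y_\beta$,
\begin{align*}
Z_{\le i}(t+h)&=\max\Big\{Z_{\le i}(t)+f(t+h)-f(t),\ \sup_{t\le s\le t+h}\big(f(t+h)-f(s)\big)\Big\}\\
&\le Z_{\le i}(t)+Y_\alpha(t+h)-Y_\alpha(t).
\end{align*}
So, outside an event of summable probability,
\begin{equation}\label{eq:Zburst}
Z_{\le i}(t+h_k)-Z_{\le i}(t)\le n_k/2\quad\text{for all }t\in[0,2^k].
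\end{equation}
Each of \eqref{eq:Qburst} and \eqref{eq:Zburst} involves only one of the two processes, so their probabilities do not depend on the coupling. Together they imply $\sup_{t\le2^k}|Q_{\le i}(t)-Z_{\le i}(t)|\ge\delta k/4$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Rates in the critical case}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
When $\alpha=\beta$, we have $u^{-\alpha}Z_{\le i}(u\,\cdot)\stackrel d=Z_{\le i}$. The upper bound in \eqref{eq:rateone} follows from Theorem \ref{thm:queue}(1). The lower bound follows from \eqref{eq:Qburst} and \eqref{eq:Zburst}, whose probabilities tend to one.

We turn to \eqref{eq:ratetwo}. Let $\Pi_1,\Pi_2,\Pi_3$ be rate one Poisson processes, independent of each other and of $(Y_\alpha,\widetilde Y_\alpha)$. By Theorem \ref{thm:GSV}(1) and self-similarity, we can realise $N_{\le i}(ut)$, $(N_{\le j}-N_{\le i})(ut)$ and $D^{\alpha,\mu}(ut)$ as
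\[
\Pi_1\big(u^\alpha\lambda^\alpha P_iY_\alpha(t)\big),\qquad
\Pi_2\big(u^\alpha\lambda^\alpha(P_j-P_i)Y_\alpha(t)\big),\qquad
\Pi_3\big(u^\alpha\mu^\alpha\widetilde Y_\alpha(t)\big).
\]
Let $\xi_u$ be the resulting version of $u^{-\alpha}(Q_{\le i},Q_{\le j})(u\,\cdot)$, and let $\xi=(Z_{\le i},Z_{\le j})$. By \eqref{eq:doob} and the Lipschitz property of $\Phi$,
\begin{equation}\label{eq:pairupper}
\E\sup_{t\le1}|\xi_u(t)-\xi(t)|\le Cu^{-\alpha/2}.
\end{equation}
This is the upper bound.

For the lower bound we use a period without departures. During it, the two coordinates of $\xi$ grow in exact proportion, while those of $\xi_u$ do not. Define the Lipschitz functional
\[
\Lambda(x)=P_j\big(x_1(1)-x_1(1/2)\big)-P_i\big(x_2(1)-x_2(1/2)\big)
\]
and the event
\[
\mathcal E=\big\{\widetilde Y_\alpha(1)=\widetilde Y_\alpha(1/2),\ \ Y_\alpha(1)-Y_\alpha(1/2)\ge1\big\}.
\]
A stable subordinator jumps over $[1/2,1]$ with positive probability, and $1/2<L_\alpha(1)<L_\alpha(2)<1$ with positive probability. By independence of the two clocks, $\P(\mathcal E)>0$.

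On $\mathcal E$ we have $\Lambda(\xi)=0$ and
\[
u^\alpha\Lambda(\xi_u)=(P_j-P_i)\nu_1-P_i\nu_2,
\]
where $\nu_1$ and $\nu_2$ are the increments over $(1/2,1]$ of the two arrival processes above. Given the clocks, they are independent Poisson variables, and on $\mathcal E$ the mean of $\nu_1$ is at least $\lambda^\alpha P_iu^\alpha$. A Poisson law of mean $m$ has no atom larger than $Cm^{-1/2}$. Conditioning also on $\nu_2$, we get, for every $\epsilon>0$,
\[
\P\big(\{|\Lambda(\xi_u)|\le\epsilon u^{-\alpha/2}\}\cap\mathcal E\big)\le C(\epsilon+u^{-\alpha/2}).
\]
By \eqref{eq:pairupper}, $\Lambda(\xi_u)\to\Lambda(\xi)$ in probability. Therefore
\begin{align*}
\varlimsup_{u\to\infty}\P\big(\{|\Lambda(\xi_u)|\le\epsilon u^{-\alpha/2}\}\cap\mathcal E^c\big)
&\le\P\big(\{\Lambda(\xi)=0\}\cap\mathcal E^c\big)\\
&=\P\{\Lambda(\xi)=0\}-\P(\mathcal E).
\end{align*}
So for a small fixed $\epsilon$ and all large $u$,
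\[
\P\{|\Lambda(\xi_u)|\le\epsilon u^{-\alpha/2}\}\le\P\{\Lambda(\xi)=0\}-\P(\mathcal E)/2 .
\]
This inequality involves only the laws of $\xi_u$ and $\xi$. Thus in every coupling, with probability at least $\P(\mathcal E)/2$, we have both $\Lambda(\xi)=0$ and $|\Lambda(\xi_u)|>\epsilon u^{-\alpha/2}$. Since $\Lambda$ is Lipschitz, $\dist(\xi_u,\xi)\ge cu^{-\alpha/2}$.
\end{proof}

\section{Example: clocks that are not stable}\label{sec:example}

Because \eqref{eq:tight} is uniform in $t$, it survives any independent time change. Let $L_\psi$ be a strictly increasing subordinator with Laplace exponent $\psi$, independent of the pair $(N,Y_\alpha)$ of Theorem \ref{thm:main} with $\lambda=1$. Put
\[
N^\psi=N\circ L_\psi^{-1},\qquad Y^\psi=Y_\alpha\circ L_\psi^{-1}.
\]
Then $Y^\psi$ is the inverse of the subordinator $L_\psi\circ L_\alpha$, whose exponent is $\psi^\alpha$. The event times of $N^\psi$ are a.s.\ the images under $L_\psi$ of those of $N$. So $N^\psi$ is the renewal process whose inter-event times have Laplace transform $1/(1+\psi^\alpha)$. By \eqref{eq:timechange}, it has the law of a Poisson process run by the independent clock $Y^\psi$. Conditioning on $L_\psi$ in \eqref{eq:tight} gives
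\[
\sup_{t\ge0}\E\exp\big(c\,|N^\psi(t)-Y^\psi(t)|\big)\le C,
\]
with constants that do not depend on $\psi$. For example, $\psi(s)=\int_0^1s^r\,dr$ gives inter-event times whose tail is asymptotic to $(\log t)^{-\alpha}$, by Karamata's Tauberian theorem.

Some assumption on the clock is needed. Suppose that it is the inverse of a subordinator $L$ for which $L(1)$ has mean $m>0$ and finite variance $\varsigma^2$. A Poisson process run by this clock has inter-event times of mean $m$ and variance $\varsigma^2+m^2$. The counting process and the clock then satisfy central limit theorems with the same centring $t/m$ and with the different variances $(\varsigma^2+m^2)t/m^3$ and $\varsigma^2t/m^3$. So no coupling makes their difference $o(\sqrt t)$ in probability.

\appendix
\section{Auxiliary results}\label{app}

We state, in our notation, the quoted results used above.

\begin{theorem}[{\cite[Section 2.1]{GSV}}]\label{thm:GSV}
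Let $\Pi_1,\dots,\Pi_K$ be rate one Poisson processes and $B_1,\dots,B_K$ standard Brownian motions, all independent of each other and of $Y_\alpha$.
\begin{enumerate}
\item $\bN\stackrel d=\big(\Pi_i(p_i\lambda^\alpha Y_\alpha)\big)_{i\le K}$ as processes, and $N_{\le i}\sim{\rm FPP}(\alpha,\lambda P_i^{1/\alpha})$.
\item In this representation, as $u\to\infty$,
\[
u^{-\alpha/2}\big(\bN(u\,\cdot)-\lambda^\alpha\bp Y_\alpha(u\,\cdot)\big)\stackrel d\longrightarrow\big(B_i(p_i\lambda^\alpha Y_\alpha)\big)_{i\le K}
\]
in $(D([0,\infty),\R^K),J_1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{Mecke formula, \cite[Theorem 4.1]{LP}}]\label{thm:mecke}
Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $m$. For measurable $H\ge0$,
\[
\E\int H(z,\mathcal P)\,\mathcal P(dz)=\int\E H(z,\mathcal P+\delta_z)\,m(dz).
\]
The same holds for real $H$ if either side is finite for $|H|$.
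\end{theorem}

\begin{theorem}[{Superposition principle, \cite[Theorem 8.2.1]{AGS}}]\label{thm:AGS}
Let $\{\rho_\theta\}_{\theta\in[0,1]}$ be a weakly continuous family of probability measures on $\R^n$. Let $v_\theta(y)$ be a Borel vector field with $\int_0^1\int|v_\theta|^2d\rho_\theta\,d\theta<\infty$. Suppose that for every $\Psi\in C_c^\infty(\R^n)$,
\[
\frac d{d\theta}\int\Psi\,d\rho_\theta=\int v_\theta\cdot\nabla\Psi\,d\rho_\theta
\]
in the sense of distributions on $(0,1)$. Then there is a random absolutely continuous curve $\gamma\colon[0,1]\to\R^n$ such that $\gamma(\theta)$ has law $\rho_\theta$ for every $\theta$, and a.s.\ $\gamma'(\theta)=v_\theta(\gamma(\theta))$ for almost every $\theta$.
\end{theorem}

\begin{lemma}\label{lem:renewal}
Let $L$ be a subordinator whose exponent $\phi\not\equiv0$ is a complete Bernstein function, and let $U(t)=\E L^{-1}(t)$. Then for $t>0$ and $x\ge0$,
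\[
U(t)-U(t-x)\le\frac e{\phi(1/t)}\min\Big\{1,\frac xt\Big\}.
\]
\end{lemma}

\begin{proof}
The measure $U(dy)=\int_0^\infty\P\{L(v)\in dy\}\,dv$ has Laplace transform $1/\phi$. Hence $U(t)\le e\int e^{-y/t}U(dy)=e/\phi(1/t)$. By \cite[Theorem 7.3]{SSV}, $1/\phi$ is a Stieltjes function, so $U(dy)$ consists of a possible atom at zero and a completely monotone density. Thus $U$ is concave and non-negative on $[0,\infty)$, which gives $U(t-x)\ge(1-x/t)U(t)$ for $0\le x\le t$.
\end{proof}

\end{document}
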